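# Minimum dissipation of an inertial Brownian particle in a bath with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least mean work needed to change, in a finite time, the trap that confines a classical particle on the line. The particle has inertia and is coupled to a harmonic bath with memory. The control is a smooth potential with no a priori bound on its curvature or its rate of change. The end traps may be anharmonic, but they have bounded curvature and are strongly convex at infinity.

We determine the infimum exactly when the friction spectrum is $\gamma\prod_n(1+\tau_n^2\omega^2)^{-1}$, with infinitely many time constants of finite sum $\theta$. It does not depend on the mass. It equals the optimal transport formula of memoryless overdamped dynamics, applied to the end distributions convolved with a Gaussian of variance $\theta/\gamma$. A companion formula gives the cost of swift equilibration up to an arbitrarily small error in the final state. Both formulas are lower bounds for every spectrum that dominates a finite or infinite product of this kind.

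For a monotone Ohmic spectrum $w$ we then shorten the memory. If $\int\ln w/(1+\omega^2)$ converges, as for the Drude bath, the minimum tends to the overdamped value at every mass. Optimisation therefore does not commute with the white-noise limit. If the integral diverges and the tail is regular, as for an exponential, Gaussian or sharp cutoff, the infimum of the dissipation is zero for every duration.

## 1. Introduction

Optical traps can carry a Brownian particle between two equilibria in less than its relaxation time [1]. Every such transition costs work in excess of the free-energy difference. For overdamped motion in white noise, the least excess is known. It was computed for harmonic traps in [2] and reduced to optimal transport for general traps in [3, 4].

### 1.1 White-noise versus resolved baths

With inertia and white noise, optimal protocols contain jumps and impulses [5, 6]. The overdamped transport cost remains a lower bound [7, 8], and general end states have been treated by expanding around the overdamped limit [9].

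With memory, exact optimisation has concentrated on dragging a harmonic trap, where only the mean position matters [10, 11]. Funo, Van Vu and Saito [12] use Markovian embeddings to obtain trade-off relations, including a Wasserstein speed limit for overdamped generalised Langevin systems. Shiraishi and Tajima [13] bound the dissipation in quantum lattice baths through the finite speed of propagation. We know of no exact minimum for general end traps in the presence of both inertia and memory.

### 1.2 Motivation

Sanders and Muratore-Ginanneschi [14, 15] object that white noise presupposes a control slower than the bath, whereas the computed optimal protocols are infinitely fast. They remove the conflict by limiting the rate at which the trap may change.

Their objection raises a complementary question. Suppose that we resolve the time scales of the bath and leave the control free. What is then the minimum dissipation, and does it approach the white-noise prediction when the memory is short?

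### 1.3 Plan and main findings

Section 2 defines the model and represents the bath as a chain of masses and springs. Section 3 formulates the control problems and states three theorems for a particle in one dimension.

- Theorem 1 is a transport bound for spectra that dominate a product of Lorentzians with summable time constants. It is proved in Section 4.
- Theorem 2 says that the bound is exact when the spectrum is an infinite product of this kind. Section 5 constructs the controls and Section 6 completes the proof.
- Theorem 3 concerns monotone Ohmic spectra and is proved in Section 7. If the logarithmic integral converges, the short-memory limit is the overdamped value. If it diverges and the tail is regular, the dissipation can be made arbitrarily small.

The exact formula has a simple origin. A sufficiently fast potential acting on the particle controls any finite part of the chain, and that part can serve as a reversible heat reservoir. Only the motion of the far end of the chain must dissipate.

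## 2. Dynamics with memory

### 2.1 Equation of motion and protocols

We set the mass and the thermal energy to one. Restoring a mass $m$ amounts to replacing $q$ by $\sqrt m\,q$ and $w$ by $w/m$, which leaves all our formulas for the dissipation unchanged. A particle coupled to a harmonic bath obeys [16]

$$
\dot q_t=p_t,\qquad \dot p_t=-U_t'(q_t)-\int_0^t\Gamma(t-s)\,p_s\,ds+\xi_t,\qquad 0\le t\le T. \tag{1}
$$

The noise $\xi$ is centred Gaussian with covariance $\Gamma(t-s)$, where

$$
\Gamma(t)=\int_{\mathbb R}\cos(\omega t)\,\mu(d\omega),\qquad \mu(d\omega)=\frac{w(\omega)}{\pi}\,d\omega .
$$

The *friction spectrum* $w$ is even, nonnegative and integrable. White noise with friction $\gamma$ corresponds formally to $w\equiv\gamma$.

We call a smooth function *tame* if all its derivatives of order at least two are bounded. The end potentials $U_{\rm i},U_{\rm f}$ are tame, with second derivatives bounded below by a positive constant outside a compact interval. Double wells are allowed. The Boltzmann densities are $\rho_{\rm i}=e^{F_{\rm i}-U_{\rm i}}$ and $\rho_{\rm f}=e^{F_{\rm f}-U_{\rm f}}$.

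Write $g_\sigma$ for the centred normal density of variance $\sigma^2$. The pair $(q_0,p_0)$ has law $\rho_{\rm i}\otimes g_1$ and is independent of $\xi$.

A *protocol* is a family of tame potentials $U_t$ with $U_t'(q)$ piecewise continuous in $t$. We require $U_t'(0)$ and each higher derivative to be bounded uniformly in $t$. The bounds may depend on the protocol.

### 2.2 Chain representation

Let $Z_0$ be the Laplace transform of $\Gamma$. If $\mu\neq0$ has moments of every order, Stieltjes' algorithm [17, 18] produces numbers $\kappa_n,m_n>0$ such that

$$
Z_{n-1}(s)=\left(\frac{s}{\kappa_n}+\frac1{m_ns+Z_n(s)}\right)^{-1}. \tag{2}
$$

Each $Z_n$ is the Laplace transform of a continuous positive-definite kernel $\Gamma_n$. The numbers $\kappa_n,m_n$ are rational functions of finitely many moments.

Consequently, the particle moves in law as the first member $x_0=q$, with $m_0=1$, of a chain with Hamiltonian $H+U_t(x_0)$, where

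$$
H(z)=\sum_{n=0}^N\frac{p_n^2}{2m_n}+\sum_{n=1}^N\frac{\kappa_n}{2}(x_n-x_{n-1})^2,\qquad z=(x_n,p_n)_{n=0}^N .
$$

The chain starts in Gibbs equilibrium. Its last mass is coupled to a residual bath with kernel $\Gamma_N$. The choice $N=0$ is available for every bath.

The total compliance is given by Christoffel's formula [18]:

$$
\sigma_N^2:=\sum_{n=1}^N\frac1{\kappa_n}=\max_{\deg P\le 2N-2}\frac{|P(0)|^2}{\int|P|^2d\mu}. \tag{3}
$$

If the moment problem for $\mu$ is determinate, then $\sigma_N^2\to1/\mu(\{0\})=\infty$.

We also need the classical ladder realisation of a finite product [19]. Let $M=2L+1$, take $\tau_1,\dots,\tau_M>0$, and set

$$
E_M(s)=\prod_{n\le M}(1+\tau_ns)=A(s)+\gamma B(s),\qquad w_M(\omega)=\frac{\gamma}{|E_M(i\omega)|^2},
$$

with $A$ even and $B$ odd. All zeros of $E_M$ are negative, so Routh's expansion

$$
\frac{B}{A}=\frac{s}{\kappa_{L+1}}+\cfrac1{m_Ls+\cfrac1{\ddots+\cfrac1{m_1s+\kappa_1/s}}} \tag{4}
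$$

has positive coefficients.

Build a chain from these $L$ masses and $L+1$ springs, and attach its free end $y$ to a thermal dashpot of friction $\gamma$. In the Laplace domain, the velocity of the particle is $E_M(s)$ times that of $y$. The chain is lossless, so the friction spectrum seen by the particle is $w_M$. Letting $s\to0$ in (4) gives

$$
\sum_{n=1}^{L+1}\frac1{\kappa_n}=\frac{\theta_M}{\gamma},\qquad \theta_M=\sum_{n\le M}\tau_n . \tag{5}
$$

## 3. The work functional and the optimal control problems

### 3.1 Two classes of transitions

The mean work is

$$
\mathcal W=\mathrm E\left[U_{\rm f}(q_T)-U_{\rm i}(q_0)-\int_0^TU_t'(q_t)\,p_t\,dt\right]. \tag{6}
$$

It equals $\mathrm E\int\partial_tU_t(q_t)\,dt$, with any jumps from $U_{\rm i}$ and to $U_{\rm f}$ included. Smoothing the jumps changes it by an arbitrarily small amount. The infima below are therefore the same if the potential is treated as a continuous state variable, as in [14], with no bound on its rate.

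Put $\Delta F=F_{\rm f}-F_{\rm i}$. We write $W_2$ for the quadratic Wasserstein distance, $\mathrm{KL}$ for relative entropy and $S$ for Shannon entropy. We consider two problems.

**C.I. Swift equilibration.** Let $\Sigma^{\rm eq}_\delta$ be the infimum of $\mathcal W-\Delta F$ over protocols for which the law of $(q_T,p_T)$ is within $W_2$-distance $\delta$ of $\rho_{\rm f}\otimes g_1$. Put $\Sigma^{\rm eq}=\lim_{\delta\downarrow0}\Sigma^{\rm eq}_\delta$.

**C.II. Minimum work.** Let $\Sigma^{\rm w}$ be the infimum of $\mathcal W-\Delta F$ over all protocols.

### 3.2 Statement of the results

Given $\gamma,\theta>0$, put $\sigma^2=\theta/\gamma$ and

$$
\pi_{\rm i,f}(q,y)=\rho_{\rm i,f}(q)\,g_\sigma(y-q),\qquad \nu_{\rm i,f}=\rho_{\rm i,f}*g_\sigma .
$$

For a probability measure $\pi$ on the plane, with marginals $\pi_q$ and $\pi_y$, define

$$
J(\pi)=\frac\gamma T\,W_2^2(\nu_{\rm i},\pi_y)+\mathrm{KL}(\pi\,\|\,\pi_{\rm f}).
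$$

**Theorem 1.** *Suppose that*

$$
w(\omega)\ \ge\ \gamma\prod_n\frac1{1+\tau_n^2\omega^2},\qquad \theta=\sum_n\tau_n<\infty, \tag{7}
$$

*for a nonempty finite or infinite sequence of positive numbers $\tau_n$. Then every protocol satisfies $\mathcal W-\Delta F\ge J(\pi)$ for some $\pi$ whose marginal $\pi_q$ is the law of $q_T$. Consequently,*

$$
\Sigma^{\rm w}\ \ge\ \min_\nu\left\{\frac\gamma T\,W_2^2(\nu_{\rm i},\nu)+\mathrm{KL}(\nu\,\|\,\nu_{\rm f})\right\}, \tag{8}
$$

$$
\Sigma^{\rm eq}\ \ge\ \min_{\pi:\ \pi_q=\rho_{\rm f}}J(\pi). \tag{9}
$$

*The right side of (9) is at least $\gamma W_2^2(\nu_{\rm i},\nu_{\rm f})/(T+2\theta)$.*

**Theorem 2.** *If (7) is an equality and the sequence $(\tau_n)$ is infinite, then (8) and (9) are equalities for every $T>0$.*

An example is the spectrum $w(\omega)=\gamma/|\cosh\sqrt{i\tau\omega}\,|^2$, for which $\theta=\tau/2$.

For harmonic end traps with centres $a_{\rm i,f}$ and stiffnesses $k_{\rm i,f}$, put $\varsigma_{\rm i,f}^2=1/k_{\rm i,f}+\theta/\gamma$. The minimiser in (8) is Gaussian, and Theorem 2 gives

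$$
\Sigma^{\rm w}=\frac{\gamma(a_{\rm f}-a_{\rm i})^2}{T+2\gamma\varsigma_{\rm f}^2}
+\min_{\varsigma>0}\left\{\frac{\gamma(\varsigma-\varsigma_{\rm i})^2}{T}+\frac{\varsigma^2-\varsigma_{\rm f}^2}{2\varsigma_{\rm f}^2}-\ln\frac{\varsigma}{\varsigma_{\rm f}}\right\}.
$$

This is the overdamped result of [2], with the compliance of each trap increased by $\theta/\gamma$. The optimisation still ranges over all protocols, including anharmonic ones.

**Theorem 3.** *Let $w$ be nonincreasing on $[0,\infty)$ and continuous at zero, with $w(0)=\gamma>0$. Consider the baths with spectra $w(\tau\omega)$, $\tau>0$, and put*

$$
I=\int_0^\infty\frac{\ln w(\omega)}{1+\omega^2}\,d\omega .
$$

*(a) Suppose that $I>-\infty$. Then $\Sigma^{\rm w}>0$ for all $\tau$ and $T$, unless $\rho_{\rm i}=\rho_{\rm f}$. Moreover,*

$$
\lim_{\tau\downarrow0}\Sigma^{\rm w}=\min_\rho\left\{\frac\gamma T\,W_2^2(\rho_{\rm i},\rho)+\mathrm{KL}(\rho\,\|\,\rho_{\rm f})\right\},
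$$

$$
\lim_{\delta\downarrow0}\liminf_{\tau\downarrow0}\Sigma^{\rm eq}_\delta=\lim_{\delta\downarrow0}\limsup_{\tau\downarrow0}\Sigma^{\rm eq}_\delta=\frac\gamma T\,W_2^2(\rho_{\rm i},\rho_{\rm f}).
$$

*(b) Suppose that $I=-\infty$. Suppose also that $w$ has compact support, or that for large $\omega$ it is positive and $C^1$ with $-\omega w'/w$ nondecreasing. Then $\Sigma^{\rm w}=\Sigma^{\rm eq}=0$ for all $\tau$ and $T$.*

For $w=\gamma e^{-|\omega|^\alpha}$, part (a) applies when $0<\alpha<1$ and part (b) when $\alpha\ge1$.

## 4. The lower bound

We prove Theorem 1 by applying the argument of [4] to the dashpot at the far end of a ladder.

### 4.1 Reduction to a finite chain

Fix the protocol. If kernels converge uniformly on $[0,T]$, their covariance operators converge in trace norm. The noises can then be coupled so that they converge in mean square in $L^2[0,T]$. By Gronwall's inequality, $\mathcal W$ and the law of $(q_T,p_T)$ converge too.

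Let $w_*$ be the right side of (7). Approximate it in $L^1$ by finite products $w_M$ with $M$ odd and $\theta_M\to\theta$. If $w_*$ has a finite even number of factors, add one whose time constant tends to zero.

Approximate the nonnegative remainder $(w-w_*)\,d\omega/\pi$ by finitely many atoms. These correspond to finitely many masses, each attached to the particle by its own spring. The resulting kernels converge uniformly to $\Gamma$.

### 4.2 Entropy balance

Each approximating system consists of Hamiltonian variables and one overdamped coordinate $y$. If $\mathcal H_t$ denotes its total energy, then

$$
\gamma\,dy=-\partial_y\mathcal H_t\,dt+\sqrt{2\gamma}\,d\mathsf B_t,
$$

where $\mathsf B$ is a Brownian motion. By (5), under either end Gibbs measure $y-q$ is centred normal with variance $\theta_M/\gamma$ and is independent of $q$.

The stochastic flow has bounded derivatives and a deterministic Jacobian. The density $f_t$ is therefore a positive Schwartz function, uniformly in $t$. It obeys

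$$
\partial_tf+\{f,\mathcal H_t\}+\partial_y(vf)=0,\qquad v=-\gamma^{-1}\partial_y(\mathcal H_t+\ln f).
$$

The dashpot receives heat at rate $-\int v\,\partial_y\mathcal H_t\,f$, and $\dot S=-\int v\,\partial_yf$. Adding these and using the energy balance gives

$$
\mathcal W-\Delta F=\mathrm{KL}(f_T\,\|\,f^{\rm Gibbs}_{\rm f})+\gamma\int_0^T\!\!\int v^2f\,dt. \tag{10}
$$

The marginal of $y$ solves a continuity equation with velocity $\mathrm E[v\mid y]$. By the Benamou–Brenier inequality [20], the last term of (10) is at least $\gamma/T$ times the squared Wasserstein distance between its end values. Marginalising the first term to $(q,y)$ can only decrease it.

Thus $\mathcal W-\Delta F\ge J(\pi)$ for the approximating system, where $\pi$ is the law of $(q_T,y_T)$ and $\theta_M$ replaces $\theta$. The same argument without a ladder gives $\mathcal W\ge\Delta F$ for every bath.

### 4.3 Passage to the limit

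The relative entropy bound makes the measures $\pi$ tight. Both terms of $J$ are jointly lower semicontinuous in their arguments under weak convergence. A limit point proves the first assertion of Theorem 1. The same compactness shows that the minima exist, and gives (9) as $\delta\downarrow0$.

For fixed $\pi_y=\nu$, the least value of $\mathrm{KL}(\pi\|\pi_{\rm f})$ is $\mathrm{KL}(\nu\|\nu_{\rm f})$. This gives (8).

Finally, suppose that $\pi_q=\rho_{\rm f}$. Talagrand's Gaussian inequality [20], applied conditionally on $q$, gives $W_2^2(\pi_y,\nu_{\rm f})\le2\sigma^2\mathrm{KL}(\pi\|\pi_{\rm f})$. The triangle and Cauchy–Schwarz inequalities then yield

$$
W_2^2(\nu_{\rm i},\nu_{\rm f})\le(T/\gamma+2\sigma^2)\,J(\pi).
$$

This proves Theorem 1. ∎

## 5. Synthesis of fast controls

We show that the potential on the particle can emulate any tame Hamiltonian on a finite part of the chain. Closely related constructions for isolated mechanical systems appear in [21, 22]. Here we must also propagate the control along the chain and keep track of the heat.

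### 5.1 Reachable states

Fix $N$, and let $\xi$ now denote the residual noise. Choose a continuous curve $e_t$ in a Hilbert space with $\langle e_t,e_s\rangle=\Gamma_N(t-s)$. For a tame function $h(z)$, define the *$h$-evolution* by

$$
\begin{aligned}
\dot x_n&=\partial_{p_n}h, &\qquad \dot p_n&=-\partial_{x_n}h+\delta_{nN}\big(\xi_t-\langle D,e_t\rangle\big),\\
\dot D&=\dot x_N\,e_t, &\qquad \dot R&=\dot x_N\,\xi_t .
\end{aligned} \tag{11}
$$

Let $\mathcal B$ be the Banach space of random states $X=(z,D,R)$ with $z,D$ square integrable and $R$ integrable. On $\mathcal B$, equation (11) is globally Lipschitz and continuous in time.

The physical evolutions have $h=H+U_t(x_0)$ and start from $D=0$, $R=0$. The heat given to the residual bath and the work are

$$
\mathcal Q=\mathrm E\left[\tfrac12\|D_T\|^2-R_T\right],\qquad
\mathcal W=\mathrm E\big[H(z_T)+U_{\rm f}(q_T)-H(z_0)-U_{\rm i}(q_0)\big]+\mathcal Q. \tag{12}
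$$

In particular, $\mathcal W$ is a continuous function of the final state in $\mathcal B$.

A state at time $t'$ is *reachable* from a state at time $t<t'$ if it is a limit in $\mathcal B$ of end points of physical evolutions. Reachability is transitive, because each physical evolution is a continuous map of $\mathcal B$. We call $h$ *realisable* if its evolution, from any state and over any interval, ends in a reachable state.

A continuous map $\Phi$ of phase space with linear growth acts at time $t$ by the jump

$$
\Phi_tX=\big(\Phi(z),\ D+e_t\,\Delta x_N,\ R+\xi_t\,\Delta x_N\big),
$$

where $\Delta x_N$ is the change of $x_N$ under $\Phi$. This action is continuous in $(t,X)$. We call $\Phi$ *fast* if, for every $t$ and $X$, the state $\Phi_tX$ is a limit of states reachable from $X$ at times tending to $t$.

Three facts follow from these definitions and continuity.

- Compositions of fast maps are fast.
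- A map $\Phi$ is fast if, for every $z\in L^2$, the variable $\Phi(z)$ is an $L^2$-limit of images of $z$ under fast maps.
- Inserting finitely many fast maps into a realisable evolution leads to a reachable state. One shortens the adjacent pieces of the evolution slightly to make room for them.

### 5.2 Arbitrary Hamiltonians

**Lemma 1.** *Every tame Hamiltonian is realisable, and its Hamiltonian flow consists of fast maps.*

*Proof.* Let $\mathcal L$ be the set of tame $k$ whose Hamiltonian flow, for every positive or negative flow time, is fast. It has the following properties.

- By the Lie–Trotter formula, $\mathcal L$ is a vector space and $H+k$ is realisable for every $k\in\mathcal L$.
- It is stable under composition with a linear symplectic map that is fast together with its inverse.
- It contains every tame limit of its elements, provided the gradients converge locally uniformly with a common linear growth bound.

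Short pulses of the potential show that $\mathcal L$ contains every tame $V(x_0)$.

Suppose inductively that $\mathcal L$ contains all tame $V(x_j)$ for $j\le n$, and the products $x_{j-1}x_j$ for $1\le j\le n$. We can then cancel all potential terms of $H$ that involve $x_n$, except $-\kappa_{n+1}x_nx_{n+1}$ when $n<N$. Call the resulting realisable evolution, run for a time $\epsilon$, a *flight*. We use it in three ways, letting $\epsilon\to0$.

1. Let $\lambda\ne0$. Precede the flight by the kick $p_n\mapsto p_n+m_n(\lambda-1)x_n/\epsilon$, and follow it by $p_n\mapsto p_n-m_n(\lambda-1)x_n/(\lambda\epsilon)$. The limit is the dilation $d_\lambda:(x_n,p_n)\mapsto(\lambda x_n,p_n/\lambda)$.
2. Let $c>0$. Precede the flight by $d_\lambda$ and follow it by $d_\lambda^{-1}$, with $\lambda^2=\epsilon/(cm_n)$. The limit is the shear $x_n\mapsto x_n+cp_n$.
3. If $n<N$, do the same with $\lambda=c/\epsilon$ and $c\ne0$. The limit adds $c\kappa_{n+1}x_{n+1}$ to $p_n$ and $c\kappa_{n+1}x_n$ to $p_{n+1}$.

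In case 1 the forces during the flight are $O(1)$ in $L^2$. They change $p_n$ by $O(\epsilon)$ and $x_n$ by $O(\epsilon^2)$, so their effect is still $O(\epsilon)$ after the second kick. In case 2 they are also $O(1)$. In case 3 the only large force acts on $p_{n+1}$, and $x_{n+1}$ moves by $O(\epsilon)$.

In all three cases the total variation of $x_N$ stays bounded in $L^2$. Continuity of $e_t$ and $\xi_t$ then shows that the increments of $D$ and $R$ converge to those of the corresponding jump. The three limits are therefore fast.

Linear kicks and positive shears generate $SL_2(\mathbb R)$ as a semigroup. Hence $\mathcal L$ contains all quadratic Hamiltonians of site $n$ and all tame $V(p_n)$. For $n<N$ it contains $x_nx_{n+1}$ by case 3. Composition with the flow of $x_nx_{n+1}$ shows that it contains $V(\eta p_n+x_{n+1})$ for every $\eta\neq0$. Letting $\eta\to0$ completes the induction.

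The quadratic forms in $\mathcal L$ form a Lie algebra. It contains all on-site forms and all $x_nx_{n+1}$, so it contains every quadratic form. The symplectic group acts transitively on nonzero linear forms. Thus $V(\ell\cdot z)\in\mathcal L$ for every $\ell$ and every tame $V$.

In particular, $\mathcal L$ contains the trigonometric polynomials. Riemann sums of the Fourier integral show that it contains $C_c^\infty$. Cutting off at large $|z|$ shows that it contains every tame function. ∎

By approximation with step functions of time, the lemma also covers the time-dependent Hamiltonians $K(p)+U_t(q)$ used in Section 7.

**Lemma 2.** *Every volume-preserving diffeomorphism of phase space with linear growth is fast.*

The proof is given in Appendix A.

## 6. The exact minimum at finite memory

### 6.1 Moving the end of the chain

Fix $N\ge1$ and put $y=x_N$. Choose linear coordinates $(q,y,u)$, with $u\in\mathbb R^{2N}$, in which

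$$
H=\frac{(y-q)^2}{2\sigma_N^2}+\frac{|u|^2}{2}
$$

and the particle momentum is a component of $u$. Initially, $u$ is standard normal and independent of $(q,y)$.

Consider a smooth triangular map $\Theta(q,y)=(\Psi(q,y),\mathcal T(y))$ with linear growth. Assume that $\mathcal T'$ and $\partial_q\Psi$ are bounded above and below by positive constants. Put $j=\mathcal T'\,\partial_q\Psi$ and

$$
\Phi(q,y,u)=\big(\Theta(q,y),\ j^{-1/(2N)}u\big).
$$

This diffeomorphism preserves volume and has linear growth. The variables $u$ absorb the entropy change caused by $\Theta$.

**Lemma 3.** *There are protocols for which $z_T\to\Phi(z_0)$ in $L^2$ and the work tends to*

$$
\mathrm E\left[U_{\rm f}(\Psi)-U_{\rm i}(q)+\frac{(\mathcal T-\Psi)^2-(y-q)^2}{2\sigma_N^2}+N\big(j^{-1/N}-1\big)+c_N(\mathcal T-y)^2\right]. \tag{13}
$$

*The expectation is over the initial law of $(q,y)$, and*

$$
c_N=\frac1{2T^2}\int_0^T\!\!\int_0^T\Gamma_N(t-s)\,ds\,dt .
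$$

*Proof.* First multiply $p_N$ by a large constant $\Lambda$ and divide the particle momentum by $\Lambda$. This map is fast by Lemma 2.

Next run the evolution with $h=0$, in which only $p_N$ changes. Let $Y_t(y)=y+(t/T)(\mathcal T(y)-y)$. At each time $t_k=kT/n$, $1\le k\le n$, insert the fast map

$$
(y,p_N)\mapsto\big(\varphi_k(y),\ p_N/\varphi_k'(y)\big),\qquad \varphi_k=Y_{t_k}\circ Y_{t_{k-1}}^{-1}.
$$

At time $T$, undo the initial scaling.

The path of $y$ depends only on $y_0$. The force exerted by the residual bath is thus independent of $\Lambda$, and its contribution to the final momentum is $O(1/\Lambda)$ in $L^2$. As $\Lambda\to\infty$, the net map tends to $(y,p_N)\mapsto(\mathcal T(y),p_N/\mathcal T'(y))$.

Since $y_0$ is independent of $\xi$, we have $\mathrm ER_T=0$. Therefore

$$
\mathcal Q=\mathrm E(\mathcal T(y_0)-y_0)^2\ \frac1{2n^2}\sum_{k,l}\Gamma_N(t_k-t_l)\ \longrightarrow\ c_N\,\mathrm E(\mathcal T(y_0)-y_0)^2 .
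$$

One last fast map converts the net map into $\Phi$. It leaves $y$ fixed, so it produces no heat. Formula (12), together with $\mathrm E|u|^2=2N$, gives (13). ∎

### 6.2 Proof of Theorem 2

An infinite product decays faster than every power, so the chain exists for every $N$. In Appendix B we prove that

$$
\sigma_N^2\to\frac\theta\gamma,\qquad c_N\to\frac\gamma T. \tag{14}
$$

We use a standard one-dimensional fact. Consider a density proportional to $e^{-V-b}$, with $0<c\le V''\le C$ and $b$ bounded. Its value at the quantiles $\alpha$ and $1-\alpha$, for $\alpha\le\frac12$, is comparable to $\alpha\sqrt{\ln(1/\alpha)}$. The constants depend only on $c$, $C$ and $\|b\|_\infty$. The increasing map between two such densities is therefore bi-Lipschitz. Both $\rho_{\rm i}$ and $\rho_{\rm f}$ have this form.

Let $\pi=e^{\chi}\pi_{\rm i}$ be a probability density with $\chi\in C_c^\infty$. Take $\mathcal T$ to be the increasing map from $\nu_{\rm i}$ to $\pi_y$. Take $\Psi(\cdot,y)$ to be the increasing map from $\pi_{\rm i}(\cdot\mid y)$ to $\pi(\cdot\mid\mathcal T(y))$.

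The resulting Knothe–Rosenblatt map $\Theta$ sends $\pi_{\rm i}$ to $\pi$ and is the identity for large $|y|$. By the fact just stated, it satisfies the hypotheses of Lemma 3.

Let $N\to\infty$ in (13). The law of $(q,y)$ tends to $\pi_{\rm i}$ in $W_2$, and $N(j^{-1/N}-1)\to-\ln j$ uniformly. Change of variables and optimality of the increasing map give

$$
\mathrm E_{\pi_{\rm i}}\ln j=S(\pi)-S(\pi_{\rm i}),\qquad \mathrm E_{\pi_{\rm i}}(\mathcal T-y)^2=W_2^2(\nu_{\rm i},\pi_y).
$$

Using (14), we find that the work tends to

$$
\Delta F+\mathrm{KL}(\pi\,\|\,\pi_{\rm f})+\frac\gamma T\,W_2^2(\nu_{\rm i},\pi_y)=\Delta F+J(\pi).
$$

Since $j^{-1/(2N)}\to1$ uniformly, the law of $(q_T,p_T)$ tends to $\pi_q\otimes g_1$ in $W_2$.

Finally, any $\pi$ with $J(\pi)<\infty$ has finite entropy and finite second moments. By truncating, mollifying and attaching the tails of $\pi_{\rm i}$, we approximate it in $W_2$ and in entropy by densities $e^\chi\pi_{\rm i}$. The values of $J$ converge, because $\ln\pi_{\rm f}$ grows at most quadratically. Applying this to the minimisers in (8) and (9) proves Theorem 2. ∎

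## 7. The short-memory limit

### 7.1 Convergent logarithmic integral: lower bound

Assume $I>-\infty$ and fix $0<\gamma'<\gamma$. For $n\ge1$ put

$$
\omega_n=\inf\{\omega\ge0:\ w(\omega)\le\gamma e^{-n}\}.
$$

Choose $\omega_0\in(0,\omega_1]$ such that $w\ge\gamma'$ on $[0,\omega_0]$. Then

$$
\sum_{n\ge1}\frac1{\omega_n}\le\int_{\omega_1}^\infty\frac{\ln(\gamma/w(\omega))}{\omega^2}\,d\omega<\infty .
$$

If $\omega_n\le\omega<\omega_{n+1}$, then $w(\omega)\ge\gamma e^{-n-1}$, while $\prod_{k\ge0}(1+9\omega^2/\omega_k^2)\ge10^{n+1}$. Hence $w(\tau\omega)$ satisfies (7) with friction $\gamma'$ and time constants $3\tau/\omega_k$, so that $\theta=O(\tau)$. This is the usual Paley–Wiener product construction [23].

The minimum in (8) vanishes only if $\nu_{\rm i}=\nu_{\rm f}$. Gaussian convolution is injective, so this requires $\rho_{\rm i}=\rho_{\rm f}$.

For the limit $\tau\to0$, the entropy inequality gives

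$$
\mathrm E_\pi(y-q)^2\le C\sigma^2\big(1+\mathrm{KL}(\pi\|\pi_{\rm f})\big).
$$

Thus $W_2(\pi_q,\pi_y)\to0$ along any family with bounded $J$. We also have $\mathrm{KL}(\pi\|\pi_{\rm f})\ge\mathrm{KL}(\pi_q\|\rho_{\rm f})$. Theorem 1, lower semicontinuity and the limit $\gamma'\uparrow\gamma$ now give both lower bounds in Theorem 3(a).

### 7.2 Convergent logarithmic integral: upper bound

For a bath such as Drude's there is no long chain to use as a reservoir. Instead we take $N=0$ and emulate a kinetic energy that confines the momentum to small cells.

**The overdamped protocol.** By the approximation used in Section 6.2, it suffices to treat a target density $\rho=e^\chi\rho_{\rm i}$ with $\chi\in C_c^\infty$. Let $\rho_t$ be the displacement interpolation from $\rho_{\rm i}$ to $\rho$ over $[0,T]$, with velocity $v_t$. Following [3, 4], put

$$
U_t'=-(\ln\rho_t)'-\gamma v_t .
$$

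This is smooth in $t$ and equals $U_{\rm i}'$ outside a compact set. The solution of

$$
\gamma\,dy=-U_t'(y)\,dt+\sqrt{2\gamma}\,d\mathsf B_t,\qquad y_0=q_0,
$$

has marginals $\rho_t$. For a random path $x$, define

$$
\mathcal A[x]=\mathrm E\left[(U_{\rm f}-U_T)(x_T)-(U_{\rm i}-U_0)(x_0)+\int_0^T\partial_tU_t(x_t)\,dt\right].
$$

Integration by parts in the continuity equation gives

$$
\mathcal A[y]=\Delta F+\frac\gamma T\,W_2^2(\rho_{\rm i},\rho)+\mathrm{KL}(\rho\,\|\,\rho_{\rm f}). \tag{15}
$$

**The emulated dynamics.** Let $k\ge0$ be smooth and 1-periodic, and let $\langle\cdot\rangle$ denote the mean over a period. By Lemma 1 we can realise $h_t=K(p)+U_t(q)$, where

$$
K(p)=p^2/2+k(p/\eta),\qquad 0<\eta\le1.
$$

The energy balance for $h_t$ determines the heat. Inserting it into (12) gives

$$
\mathcal W=\mathcal A[q]+\mathrm E\,k(p_0/\eta)-\mathrm E\,k(p_T/\eta)\le\mathcal A[q]+\mathrm E\,k(p_0/\eta). \tag{16}
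$$

The last term tends to $\langle k\rangle$ as $\eta\to0$.

**The limit $\tau\to0$ at fixed $K$.** The integrated momentum equation is

$$
p_t=p_0-\int_0^t\left[U_s'(q_s)+G\Big(\frac{t-s}\tau\Big)K'(p_s)\right]ds+\int_0^t\xi_s\,ds,
$$

where

$$
G(t)=\frac2\pi\int_0^\infty w(\omega)\,\frac{\sin\omega t}{\omega}\,d\omega .
$$

Since $w$ is monotone, $G$ is bounded and tends to $\gamma$ at infinity. Construct all the noises from one spectral white noise. Dominated convergence then gives $\int_0^t\xi_s\,ds\to\sqrt{2\gamma}\,\mathsf B_t$ in $L^2$, uniformly in $t\le T$. By Gronwall's inequality, $(q_t,p_t)$ converges in the same sense to the solution of

$$
dq=K'(p)\,dt,\qquad dp=-U_t'(q)\,dt-\gamma\,dq+\sqrt{2\gamma}\,d\mathsf B_t. \tag{17}
$$

**Confinement of the momentum.** For the solution of (17), let $\Delta=\sup_{t\le T}|p_t-p_0|$. Comparing the integrated equations for $q$ and $y$ gives

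$$
\sup_{t\le T}|q_t-y_t|\le C\Delta. \tag{18}
$$

Here and below, $C$ is independent of $k$ and $\eta$. It remains to make $\Delta$ small. Put

$$
r=\frac{e^k}{\langle e^k\rangle},\qquad a=\frac1{\langle e^k\rangle\langle e^{-k}\rangle},\qquad b_t=-U_t'(q_t)-\gamma p_t .
$$

The number $a$ is the Lifson–Jackson factor for diffusion in a periodic potential [24].

The function $\phi(p)=\int_0^pr(x/\eta)\,dx$ satisfies $|\phi(p)-p|\le\eta$. Itô's formula gives

$$
d\phi(p_t)=r(p_t/\eta)\big(b_t\,dt+\sqrt{2\gamma}\,d\mathsf B_t\big). \tag{19}
$$

For fixed $k$, the function $r$ is bounded. Equations (18) and (19), with the Burkholder and Gronwall inequalities, therefore bound every moment of $\Delta$ and of $\sup|b_t|$ uniformly in $\eta$.

Because $\langle(r^2-a)e^{-k}\rangle=0$, the equation $\gamma(\psi''-k'\psi')=r^2-a$ has a smooth periodic solution. Applying Itô's formula to $\eta^2\psi(p_t/\eta)$ shows that

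$$
V_\eta:=\int_0^Tr(p_t/\eta)^2\,dt\ \longrightarrow\ aT\qquad\text{in }L^2\text{ as }\eta\to0 .
$$

From (19) and the Cauchy–Schwarz and Doob inequalities,

$$
\mathrm E\Delta^2\le C\Big(\eta^2+\mathrm E\big[V_\eta\,(1+\sup\nolimits_tb_t^2)\big]\Big).
$$

By (18), $\mathrm E\sup b_t^2\le C(1+\mathrm E\Delta^2)$. Hence

$$
\limsup_{\eta\to0}\mathrm E\Delta^2\le Ca\Big(1+\limsup_{\eta\to0}\mathrm E\Delta^2\Big).
$$

Choose $k$ to be a bump of large height $\Lambda$ and width $\Lambda^{-2}$. Then $\langle k\rangle$ and $a$ are both arbitrarily small, and so is $\limsup_{\eta\to0}\mathrm E\Delta^2$.

We take the limits in the order $\tau\to0$, $\eta\to0$, $\Lambda\to\infty$. By (16) and (18), the limiting work is at most (15). The final state tends in $L^2$ to $(y_T,p_0)$, whose law is $\rho\otimes g_1$. This proves Theorem 3(a). ∎

### 7.3 Divergent logarithmic integral

The hypotheses of Theorem 3(b) are invariant under rescaling of $\omega$, so we take $\tau=1$. If $w$ has compact support, its moment problem is determinate. Otherwise we verify Carleman's condition, as in [25].

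Put $\ell(\omega)=-\omega w'/w$. Fubini's theorem shows that $I=-\infty$ implies $\int^\infty\ell(\omega)\,\omega^{-2}d\omega=\infty$. Thus $\ell$ is unbounded, and for large $n$ we can choose $\omega_n$ with $\ell(\omega_n)=2n+2$. The same divergence gives $\sum1/\omega_n=\infty$.

For $\omega\ge\omega_n$ we have $w(\omega)\le w(\omega_n)(\omega_n/\omega)^{2n+2}$. Also, $\omega w(\omega)$ is bounded, because $w$ is monotone and integrable. Splitting the integral at $\omega_n$ gives

$$
\int\omega^{2n}d\mu\le C\omega_n^{2n}.
$$

Carleman's condition follows, so $\sigma_N\to\infty$.

Apply Lemma 3 with $\mathcal T(y)=y$ and with $\Psi=\Psi(q)$ the increasing map from $\rho_{\rm i}$ to $\rho_{\rm f}$. Initially $y-q$ is centred and independent of $q$. The work (13) is therefore

$$
\mathrm E\left[U_{\rm f}(\Psi)-U_{\rm i}(q)+\frac{(\Psi-q)^2}{2\sigma_N^2}+N\big((\Psi')^{-1/N}-1\big)\right].
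$$

As $N\to\infty$, this tends to $\mathrm E[U_{\rm f}(\Psi)-U_{\rm i}(q)-\ln\Psi']=\Delta F$. The final law tends to $\rho_{\rm f}\otimes g_1$. Together with $\mathcal W\ge\Delta F$, this proves Theorem 3(b). ∎

### 7.4 Comparison with white-noise dynamics

In the underdamped white-noise model, the phase-space entropy satisfies

$$
\dot S=\gamma\left(\int\frac{(\partial_pf)^2}{f}-1\right)\ge-\gamma .
$$

Entropy is upper semicontinuous under $W_2$ convergence. Hence, if $\gamma T<S(\rho_{\rm i})-S(\rho_{\rm f})$, problem C.I has no admissible protocol in that model for small $\delta$.

Theorem 3(a) gives the same transition the finite limiting cost $\gamma W_2^2(\rho_{\rm i},\rho_{\rm f})/T$. Thus optimisation and the white-noise limit do not commute.

They do commute at the level of the dynamics if the controls are restricted. With $K=p^2/2$, the Gronwall estimate leading to (17) is uniform over protocols with common bounds on $U_t'(0)$ and $U_t''$. Such a class includes the stiffness protocols of [14] with a fixed hard bound on the rate. Within it, the white-noise description is recovered.

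## 8. Conclusions and outlook

Once the bath is resolved, the finite-time second law depends on its high-frequency tail. For infinite products of Lorentzians with summable time constants, the minimum dissipation is an exact transport formula. It depends on the bath only through the friction $\gamma$ and the delay $\theta$, and it does not depend on the mass. For monotone Ohmic spectra with regular tails, the logarithmic integral decides whether a positive minimum exists at all.

These results give a precise form to the concern raised in [14]. Unrestricted optimisation of the underdamped white-noise model does not, in general, approximate unrestricted optimisation in a bath with short memory. A restriction on the controls is needed to connect the two.

Our statements concern infima, and we give no bound on the size of the controls that approach them. Equilibration is achieved to arbitrary accuracy rather than exactly. For finite products, including the Drude bath, we have a lower bound at each memory time and the exact short-memory limit, but not the exact value at finite memory. Determining that value is a natural next problem.

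## Appendix A. Proof of Lemma 2

Approximation in measure by Hamiltonian diffeomorphisms goes back to Katok [26] and is also used in [21]. We give the argument because we need convergence of second moments.

Let $\Phi$ be as in the lemma, and suppose first that $z\in L^2$ has a density. Take a large cube $\mathcal C$ centred at the origin. Extend the restriction of $\Phi$ to $\mathcal C\cap\Phi^{-1}\mathcal C$ to a measure-preserving bijection $\Phi_{\mathcal C}$ of $\mathcal C$, modulo null sets. Let $\Phi_{\mathcal C}$ be the identity outside $\mathcal C$.

We have $|\Phi_{\mathcal C}(z)|\le C(|z|+|\Phi(z)|)$, with $C$ depending only on the dimension. Hence $\Phi_{\mathcal C}(z)\to\Phi(z)$ in $L^2$ as the cube grows.

By Halmos' weak approximation theorem [27], $\Phi_{\mathcal C}$ is a limit in measure of permutations of the cells of increasingly fine cubic grids. Each permutation is a product of transpositions of cells that share a face. The union of two such cells is $\mathcal R\times\mathcal Y$, where $\mathcal R$ is a rectangle in a canonical plane and $\mathcal Y$ is a cube in the remaining variables.

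Exhaust $\mathcal R$ by smooth, nested, centrally symmetric closed curves. Let $\mathsf a$ be the area enclosed by the curve through a point. The Hamiltonian flow of $\mathsf a$ has period one, and its half-period map is the point reflection.

Take the Hamiltonian $\chi(\mathsf a)\zeta$ with the following choices:

- $\chi'=\frac12$ on all but a small part of the range of $\mathsf a$;
- $\chi$ is constant near the centre and vanishes near the boundary of $\mathcal R$;
- $\zeta\in C_c^\infty(\mathcal Y)$ equals one on a slightly smaller cube.

Its time-one map exchanges the two cells outside a set of arbitrarily small measure, and it is fast by Lemma 1.

Compositions of these maps approximate $\Phi_{\mathcal C}$ in measure. They preserve $\mathcal C$ and fix its complement, so the images of $z$ converge in $L^2$.

For a general $z\in L^2$, add an independent vector uniformly distributed in a small ball, and apply the preceding argument to the sum. By Fubini's theorem we can fix a value of that vector for which the error is small. Translations are fast, and $\Phi$ acts continuously on $L^2$. Shrinking the ball finishes the proof. ∎

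## Appendix B. The far end of the chain

We prove (14). Let a superscript $(M)$ refer to the ladder for the partial product $w_M$, with $M$ odd. Since $w_M\downarrow w$, each moment converges. For fixed $n$, $N$ and $s>0$, it follows that

$$
\kappa_n^{(M)}\to\kappa_n,\qquad m_n^{(M)}\to m_n,\qquad Z_N^{(M)}(s)\to Z_N(s).
$$

By (5), $\sigma_N^2\le\theta/\gamma$. Formula (3) also applies to $w_{2N-1}$, because only its finite moments are involved. Since $w\le w_{2N-1}$, it gives $\sigma_N^2\ge\theta_{2N-1}/\gamma$. This proves the first limit in (14).

Let $\alpha$ and $\beta$ be the total compliance and the total mass of the elements of the $M$th ladder with index greater than $N$. As $M\to\infty$, we have $\alpha\to\theta/\gamma-\sigma_N^2$.

For $s>0$, expression (4) is the input resistance of an electrical ladder with series resistances $s/\kappa_n$ and shunt conductances $sm_n$. Send a unit current through the shunts of index greater than $N$, in proportion to their conductances. Thomson's principle gives

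$$
\frac{B(s)}{A(s)}\le s\alpha+\frac1{s\beta}.
$$

At $s=1/\tau_k$, with $k\le M$, we have $A(s)-\gamma B(s)=E_M(-s)=0$. Hence

$$
\frac1\gamma\le\frac\alpha{\tau_k}+\frac{\tau_k}\beta .
$$

It follows that $\beta\le2\gamma\tau_k$ whenever $\alpha\le\tau_k/(2\gamma)$. Since $\tau_k\to0$, both $\alpha$ and $\beta$ tend to zero when first $M\to\infty$ and then $N\to\infty$.

Omitting either the masses or the compliances from the continued fraction gives

$$
\frac1{s\alpha+1/\gamma}\le Z_N^{(M)}(s)\le\gamma+s\beta .
$$

Thus $Z_N(s)\to\gamma$ for every $s>0$.

Let $\mu_N$ be the spectral measure of $\Gamma_N$. We have shown that

$$
\int\frac{\mu_N(d\omega)}{s^2+\omega^2}=\frac{Z_N(s)}s\ \longrightarrow\ \frac\gamma s=\int\frac{\gamma\,d\omega}{\pi(s^2+\omega^2)} .
$$

The functions $(1+\omega^2)/(s^2+\omega^2)$ span a dense subspace of the even continuous functions on the compactified line. Therefore $\mu_N/(1+\omega^2)$ converges weakly to $\gamma\,d\omega/[\pi(1+\omega^2)]$, with no mass escaping to infinity. Finally,

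$$
c_N=\frac1{T^2}\int\frac{1-\cos\omega T}{\omega^2}\,\mu_N(d\omega)\ \longrightarrow\ \frac\gamma T. \qquad ∎
$$
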